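\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}

\title{Gradient norms do not suffice to adapt to H\"older-smoothness\\ for composite objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
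Bojovi\'c, Salzo and Pontil showed that, for each $\alpha>1/2$, the error of AdaGrad on a composite problem with smooth $f$ can stay above a multiple of $n^{-\alpha}$. We sharpen this result and extend the obstruction to a large family of methods. First, a positive nonincreasing sequence $(b_n)$ is such a lower bound on some finite-dimensional problem if and only if $\sum_n n^{-3/4}\sqrt{b_n}<+\infty$. Second, consider any proximal method, with or without momentum, whose gradient coefficients are nonnegative functions of the observed gradient norms. Its worst-case errors $E_\nu$ on the $\nu$-H\"older-smooth classes satisfy $E_\nu^{1-\nu}E_1^{1+\nu}\gtrsim n^{-(1+3\nu)}$, and the whole of this trade-off is attained. In particular, if such a method has the rate $n^{-1/2}$ on Lipschitz problems, it is no faster on smooth ones.
\end{abstract}

\section{Introduction}

A first-order method is most useful when it exploits the regularity of the objective without being told what that regularity is. AdaGrad \citep{duchi} tries to do so by looking only at the size of past gradients. In unconstrained convex minimization this information is enough. Stepsizes computed from gradient norms give the rate $\cO(1/n)$ when the gradient is Lipschitz \citep{levy}, and $\cO(n^{-(1+\nu)/2})$ when it is $\nu$-H\"older, for all $\nu\in[0,1]$ at once \citep{orabona}.

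We are concerned with the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=f(x)+\varphi(x),
\end{equation}
where $f$ is convex and differentiable, $\varphi\in\Gamma_0(\R^d)$, and the minimum $F_\star$ is attained at some $x_\star$. Given $\eta>0$ and $\varepsilon\ge0$, the scalar form of AdaGrad reads
\begin{equation}\label{eq:adagrad}
x_{n+1}=\prox_{\gamma_n\varphi}\bigl(x_n-\gamma_n\nabla f(x_n)\bigr),\qquad
\gamma_n=\frac{\eta}{w_n},\qquad
w_n=\varepsilon+\Bigl(\sum_{k=0}^n\norm{\nabla f(x_k)}^2\Bigr)^{1/2},
\end{equation}
where $w_0>0$ is understood. Now $\nabla f(x_\star)$ can be nonzero. Using this fact, \citet{bsp} constructed, for each $\alpha>1/2$, a one-dimensional problem with smooth $f$ on which $F(x_n)-F_\star\ge\kappa n^{-\alpha}$ for all $n\ge1$. Their theorem raises two questions. Exactly how slow can AdaGrad be? And could another function of the gradient norms, perhaps combined with momentum, restore adaptivity?

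\medskip\noindent
\textbf{Contributions. }Theorem~\ref{thm:adagrad} answers the first question. Let $\nu\in\left]0,1\right]$ and let $(b_n)_{n\ge1}$ be positive and nonincreasing. A bound $F(x_n)-F_\star\ge\kappa b_n$ holds for all $n\geq1$ on some problem with $f\in C^{1,\nu}(\R^d)$ if and only if
\begin{equation}\label{eq:series}
\sum_{n=1}^{+\infty}n^{-3/4}\sqrt{b_n}<+\infty,
\end{equation}
and then $d=1$ and an affine $\varphi$ suffice. For instance, $n^{-1/2}(\log(n+1))^{-s}$ is a lower bound on some problem exactly when $s>2$.

Our main result answers the second question. Let $V_\varphi$ be the linear span of all subgradients of $\varphi$. Consider a method that evaluates $\nabla f$ at $z_0=x_0,z_1,\dots,z_{n-1}$ and returns $z_n$. We call it \emph{norm-driven} if there are functions $h_{k,j}\colon\R_+^k\to\R_+$ such that, on every problem, each $z_k$ lies in the affine hull of $\dom\varphi$ and
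\begin{equation}\label{eq:method}
z_k\in x_0-\sum_{j<k}h_{k,j}\bigl(\norm{\nabla f(z_0)},\dots,\norm{\nabla f(z_{k-1})}\bigr)\nabla f(z_j)+V_\varphi .
\end{equation}
The functions $h_{k,j}$ need no regularity and may depend on $n$. A proximal step moves a point by an element of $V_\varphi$. The definition therefore covers \eqref{eq:adagrad}, normalized and clipped steps, and the scalar versions of RMSProp, Adam and AMSGrad. It also allows heavy-ball or Nesterov momentum, dual averaging, and averaged outputs.

For $\nu\in[0,1]$ set $\omega_\nu(r):=\min\{1,r\}^\nu$, with $\omega_0\equiv1$. Let $\cP_\nu$ be the class of triples $(f,\varphi,x_0)$, in any dimension, with $x_0\in\dom\varphi$ and such that, for all $x,y$ and some minimizer $x_\star$,
\[
\norm{\nabla f(x)-\nabla f(y)}\le\omega_\nu(\norm{x-y}),\qquad
\norm{x_0-x_\star}\le1,\qquad\norm{\nabla f(x_\star)}\le1 .
\]
Each such $f$ is $2$-Lipschitz, and the classes shrink as $\nu$ grows. Let $E_\nu$ be the supremum of $F(z_n)-F_\star$ over $\cP_\nu$. Theorem~\ref{thm:main} shows that every norm-driven method satisfies
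\[
(\forall\,\nu\in\left[0,1\right[)\qquad E_\nu^{1-\nu}E_1^{1+\nu}\ge c_\nu\,n^{-(1+3\nu)}
\]
with $c_\nu>0$, and Theorem~\ref{thm:sharp} shows that this is sharp for all $\nu$ simultaneously. As a consequence, norm-driven methods can have the rates $\cO(n^{-(1+\nu)/2})$ for all $\nu\in[\nu_0,1]$ if and only if $\nu_0\ge\sqrt5-2$.

\medskip\noindent
\textbf{Related works. }The closest result is that of \citet{bsp}, which also appears in \citet{bspdiff}. We know of no stronger one in this setting. Positive results for constrained or composite problems accumulate gradient mappings \citep{ene,wang} or gradient differences \citep{rodomanov,bspdiff}, or use a line search \citep{nesterov}.

Theorem~\ref{thm:adagrad} is modelled on the work of \citet{siegel}. They characterized the energy decay of convex gradient flows in finite dimension through the finite length of trajectories, and found the threshold $1/(t\log^2t)$. For proximal gradient sequences, finite length was proved by \citet{bohm} when $\nabla f$ is Lipschitz. Here the stepsizes depend on the trajectory and, for $\nu<1$, the objective need not decrease, so further arguments are required.

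Concerning Theorem~\ref{thm:main}, \citet{devolder} proved that fast methods must accumulate the errors of an inexact oracle. That trade-off applies to adaptive methods too, and does not preclude universality with exact gradients. \citet{arjevani} showed that oblivious methods cannot fully exploit unknown strong convexity. Our examples in higher dimension are smoothed maxima of affine functions, in the tradition of \citet{ny} and \citet{guzman}. We extend them off a hyperplane by the convex envelope formula of \citet{azagra}. The matching upper bound is a known estimate for accelerated methods.

\medskip\noindent
\textbf{Notation. }The norm $\norm{\cdot}$ is Euclidean, $\one$ is the all-ones vector, and $\N=\{0,1,\dots\}$. The set $\Gamma_0(\R^d)$ consists of the proper closed convex functions, and $\prox_{\gamma\varphi}(x)$ minimizes $\gamma\varphi+\frac12\norm{\cdot-x}^2$. We write $f\in C^{1,\nu}(\R^d)$ if $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}^\nu$ for some $L>0$ and all $x,y$. We set $D_f(x,y):=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$ and $\Delta_k:=\{(p_0,\dots,p_k)\in\R_+^{k+1}\mid\sum_ip_i\le1\}$. For $\nu>0$ we always put $q:=1+1/\nu\ge2$. Finally, $a_n\asymp a_n'$ means that $a_n/a_n'$ eventually stays between two positive constants.

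\section{Pathological examples for composite problems}

We start with the example for AdaGrad. By Cauchy's condensation test, \eqref{eq:series} is equivalent to
\begin{equation}\label{eq:condensed}
\sum_{k\in\N}\bigl(2^kb_{4^k}\bigr)^{1/2}<+\infty.
\end{equation}
Assume this, fix $\bar\eta>0$, and define
\[
\ell_k:=\sum_{j\in\N}2^{-|k-j|/2}\bigl(2^jb_{4^j}\bigr)^{1/2},\qquad
r_k:=\sum_{j\ge k}\ell_j,\qquad
c:=\min\Bigl\{\frac1{2\ell_0},\frac1{16\bar\eta}\Bigr\}.
\]
The sequence $(\ell_k)$ is summable, so $r_k\downarrow0$. Let $\psi$ be the even function with $\psi(0)=0$ whose derivative satisfies $\psi'(r_k)=c2^{-k}\ell_k$, is affine on each $[r_{k+1},r_k]$, and is constant on $\left[r_0,+\infty\right[$. We use the splitting of \citet{bsp}:
\begin{equation}\label{eq:example}
f(x):=\psi(x)-x,\qquad\varphi(x):=x.
\end{equation}

\begin{proposition}[A flat function on the line]\label{prop:line}
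The function $\psi$ is convex with unique minimizer $0$, and $\psi'$ is $c$-Lipschitz with $|\psi'|\le1/2$. Hence $f\in C^{1,\nu}(\R)$ for all $\nu\in\left]0,1\right]$. Moreover, $\psi(r_{k+1})\ge c\,b_{4^k}/12$ for all $k\in\N$.
\end{proposition}

\begin{proof}
We have $2^{-1/2}\le\ell_{k+1}/\ell_k\le2^{1/2}$. Thus the positive numbers $\psi'(r_k)$ decrease from $c\ell_0\le1/2$ to $0$, and the slope of $\psi'$ on $[r_{k+1},r_k]$ lies in $[0,c2^{-k}]$. A bounded Lipschitz function is $\nu$-H\"older for every $\nu\in\left]0,1\right]$. Finally, since $\ell_k^2\ge2^kb_{4^k}$,
\[
\psi(r_{k+1})\ge\ell_{k+1}\psi'(r_{k+2})=c2^{-k-2}\ell_{k+1}\ell_{k+2}\ge c2^{-k-7/2}\ell_k^2\ge c\,b_{4^k}/12.\qedhere
\]
\end{proof}

For norm-driven methods we need two more examples. The first punishes large coefficients and the second punishes small ones. For $\nu\in\left]0,1\right]$, call a convex differentiable function $H\ge0$ \emph{$\nu$-admissible} if it vanishes somewhere in the closed unit ball and
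\[
(\forall\,y,y')\qquad\norm{\nabla H(y)}\le1,\qquad\norm{\nabla H(y)-\nabla H(y')}\le2\norm{y-y'}^\nu .
\]
Let $n\ge1$ and $m:=n+1$. Let $U$ be the positive square root of the $m\times m$ matrix $I-\frac1{2m}\one\one^\top$, and set $\zeta_i:=1+i/m$ for $0\le i\le n$. On $\R^m$ define
\begin{equation}\label{eq:rough}
H_\nu(y):=\max_{p\in\Delta_n}\bigl\{\ip{p}{\xi(y)}-\Psi(p)\bigr\},\quad
\xi(y):=Uy+\frac{\one}{\sqrt{2m}},\quad
\Psi(p):=\frac{\norm p^q+m\ip\zeta p^q}{q}.
\end{equation}
Next, given $W_0,\dots,W_r\ge1$, set $Q:=\sum_{i=0}^r\sqrt{W_i}$ and
\[
\alpha_i:=\bigl(16Q^3\sqrt{W_i}\bigr)^{-1/2}\quad(0\le i\le r),\qquad
\beta_i:=\frac1{8Q^2}+2\sum_{l=i}^r\alpha_l^2W_l\quad(0\le i\le r+1).
\]
On $\R^{r+1}$ define
\begin{equation}\label{eq:smooth}
H_W(y):=\max_{p\in\Delta_r}\ \sum_{i=0}^r\Bigl(p_i(\alpha_iy_i+\beta_i)-\frac12\alpha_i^2p_i^2\Bigr).
\end{equation}
In both cases the maximizer is unique, and we denote it by $p(y)$. By Danskin's theorem, $\nabla H_\nu(y)=Up(y)$ and $\nabla H_W(y)=(\alpha_ip_i(y))_{0\le i\le r}$.

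\begin{proposition}[H\"older-smoothness]\label{prop:admissible}
The function $H_\nu$ is $\nu$-admissible, and $H_W$ is $1$-admissible.
\end{proposition}

\begin{proof}
Taking $p=0$ shows that both functions are nonnegative. Their gradients have norm at most $1$, because $\norm U\le1$ and $\alpha_i\le1$.

Since $U\one=\one/\sqrt2$, both $\xi$ and $H_\nu$ vanish at the unit vector $-\one/\sqrt m$. Let $p=p(y)$ and $p'=p(y')$. Their optimality conditions and the standard uniform monotonicity of $p\mapsto\norm p^{q-2}p$ give
\[
\ip{U(y-y')}{p-p'}\ge\ip{\nabla\Psi(p)-\nabla\Psi(p')}{p-p'}\ge2^{2-q}\norm{p-p'}^q .
\]
Hence $\norm{\nabla H_\nu(y)-\nabla H_\nu(y')}\le\norm{p-p'}\le2\norm{y-y'}^\nu$.

In the variables $\alpha_ip_i$, formula \eqref{eq:smooth} expresses $H_W$ as the conjugate of a $1$-strongly convex function, so $\nabla H_W$ is $1$-Lipschitz. The function $H_W$ vanishes at $(-\beta_i/\alpha_i)_{0\le i\le r}$. This point lies in the unit ball, since $\beta_i\le1/(4Q^2)$ and $\sum_i\alpha_i^{-2}=16Q^4$.
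\end{proof}

The last construction makes all admissible functions look alike to a norm-driven method. From now on $\lambda:=1/64$.

\begin{proposition}[Hiding the gradient norm]\label{prop:hide}
Let $H\colon\R^d\to\R$ be $\nu$-admissible and let $\varphi$ be the indicator function of $\R^d\times\{0\}$. There exists $f\colon\R^{d+1}\to\R$ such that $(f,\varphi,0)\in\cP_\nu$ and
\[
(\forall\,y\in\R^d)\qquad f(y,0)=\lambda H(y),\qquad\norm{\nabla f(y,0)}=1 .
\]
\end{proposition}

\begin{proof}
Let $\Theta(r):=\int_0^r\omega_\nu$. Then $\Theta(2r)\le4\Theta(r)\le4r\omega_\nu(r)$ and $D_H(y',y)\le2\Theta(\norm{y'-y})$. The function $s\mapsto\Theta(\sqrt s)$ is concave and subadditive, so the parallelogram identity gives
\begin{equation}\label{eq:second}
\Theta(\norm{x+v})+\Theta(\norm{x-v})\le2\Theta(\norm x)+2\Theta(\norm v).
\end{equation}
For $y\in\R^d$ define the unit vector $G(y):=\bigl(\lambda\nabla H(y),\sqrt{1-\lambda^2\norm{\nabla H(y)}^2}\bigr)$ and the functions
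\[
J_y(x):=\lambda H(y)+\ip{G(y)}{x-(y,0)},\qquad K_y(x):=J_y(x)+\tfrac18\Theta(\norm{x-(y,0)}).
\]
We claim that $J_{y'}\le K_y$ for all $y,y'$. Put $u:=\nabla H(y')-\nabla H(y)$ and $r:=\norm{x-(y,0)}$, and choose $v$ with $\norm v=2r$ and $\ip uv=2r\norm u$. Since $\norm{G(y')-G(y)}\le2\lambda\norm u$,
\[
\begin{aligned}
J_{y'}(x)-J_y(x)&\le\lambda\bigl(\ip uv-D_H(y,y')\bigr)\\
&=\lambda\bigl(D_H(y+v,y)-D_H(y+v,y')\bigr)\le2\lambda\Theta(2r)\le\tfrac18\Theta(r).
\end{aligned}
\]
This proves the claim.

Let $f(x)$ be the infimum of $\sum_it_iK_{y_i}(x_i)$ over all finite convex combinations $x=\sum_it_ix_i$ and all choices of $y_i$. Then $f$ is convex, and $J_y\le f\le K_y$ for every $y$. In particular $f(y,0)=\lambda H(y)$ and $G(y)\in\partial f(y,0)$. Translating all the points $x_i$ by $\pm v$ and using \eqref{eq:second}, we find $f(x+v)+f(x-v)-2f(x)\le\frac14\Theta(\norm v)$. Therefore, for any $g\in\partial f(x)$,
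\[
0\le f(x+v)-f(x)-\ip gv\le\tfrac14\Theta(\norm v),
\]
and $f$ is differentiable. Given $x\ne x'$, let $r:=\norm{x-x'}$ and take $v$ of norm $r$ aligned with $\nabla f(x')-\nabla f(x)$. By convexity,
\[
r\norm{\nabla f(x')-\nabla f(x)}\le D_f(x'+v,x)\le\tfrac14\Theta(2r)\le r\omega_\nu(r).
\]
Finally, if $H(y_\star)=0$ and $\norm{y_\star}\le1$, then $(y_\star,0)$ minimizes $f+\varphi$ and $\norm{\nabla f(y_\star,0)}=1$.
\end{proof}

\begin{remark}
In \eqref{eq:example} the gradient norms are only bounded away from zero, and a sensitive stepsize rule could still extract information from their fluctuations. In Proposition~\ref{prop:hide} they do not fluctuate at all. This is what allows arbitrary functions $h_{k,j}$ in \eqref{eq:method}.
\end{remark}

\section{Analysis of the lower bound for AdaGrad}

Let $f\in C^{1,\nu}(\R^d)$ with $\nu\in\left]0,1\right]$ and constant $L$, and let $(x_n)$ follow \eqref{eq:adagrad}. Write
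\[
g_n:=\nabla f(x_n),\quad g_\star:=\nabla f(x_\star),\quad u_n:=\norm{g_n-g_\star},\quad
A_n:=\sum_{k\le n}\norm{g_k}^2,\quad e_n:=F(x_n)-F_\star .
\]
In this section $C$ denotes constants that may depend on the problem and the run, but not on any index. The proximal inequality and the convexity of $f$ give, for $z\in\dom\varphi$,
\begin{equation}\label{eq:basic}
\norm{x_{n+1}-z}^2+2\gamma_n\bigl(F(x_{n+1})-F(z)\bigr)\le\norm{x_n-z}^2+\delta_n,
\end{equation}
where $\delta_n:=\max\{0,2\gamma_nD_f(x_{n+1},x_n)-\norm{x_{n+1}-x_n}^2\}$. As $D_f(x_{n+1},x_n)\le\ip{g_{n+1}-g_n}{x_{n+1}-x_n}$, we have
\begin{equation}\label{eq:delta}
\delta_n\le\gamma_n^2\norm{g_{n+1}-g_n}^2,\qquad
\delta_n\le\begin{cases}(2L\gamma_n)^{2/(1-\nu)}&\text{if }\nu<1,\\0&\text{if }\nu=1\text{ and }2L\gamma_n\le1.\end{cases}
\end{equation}
We also use the standard inequality $D_f(x,y)\ge c_1\norm{\nabla f(x)-\nabla f(y)}^q$, with $c_1:=L^{-1/\nu}/q$. Since $-g_\star\in\partial\varphi(x_\star)$, it implies $e_n\ge D_f(x_n,x_\star)\ge c_1u_n^q$. Since $x_\star=\prox_{\gamma_n\varphi}(x_\star-\gamma_ng_\star)$ and proximity operators are nonexpansive, it also implies
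\begin{equation}\label{eq:nonexp}
\norm{x_{n+1}-x_\star}^2\le\norm{x_n-x_\star}^2-2c_1\gamma_nu_n^q+\gamma_n^2u_n^2 .
\end{equation}

\begin{lemma}[The two regimes of AdaGrad]\label{lem:regimes}
If $g_\star\ne0$, then $\gamma_n\asymp n^{-1/2}$. If $g_\star=0$, then $\min_{1\le k\le n}e_k\le n^{-(1+\nu)/2+o(1)}$.
\end{lemma}

\begin{proof}
Let $g_\star\ne0$. If $(A_n)$ were bounded, we would have $\inf_n\gamma_n>0$ and, by \eqref{eq:delta}, $\sum_n\delta_n<+\infty$. Then \eqref{eq:basic} with $z=x_\star$ would give $e_n\to0$, hence $g_n\to g_\star\ne0$, a contradiction. So $A_n\to+\infty$ and $\gamma_n\to0$.

Set $S_n:=\sum_{k\le n}\gamma_k$ and $B_n:=\sum_{k\le n}\gamma_k\norm{g_k}^2$. From $\gamma_nA_n\le B_n\le2\eta\sqrt{A_n}$ we get $B_n\asymp1/\gamma_n$. Let $\rho:=\norm{g_\star}/4$, and note that $u^q\ge\rho^{q-2}(u^2-\rho^2)$ for all $u\ge0$. Once $\gamma_k\le c_1\rho^{q-2}$, inequality \eqref{eq:nonexp} therefore gives
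\[
c_1\rho^{q-2}\gamma_k(u_k^2-2\rho^2)\le\norm{x_k-x_\star}^2-\norm{x_{k+1}-x_\star}^2 .
\]
Thus $\sum_{k\le n}\gamma_ku_k^2\le C+2\rho^2S_n$. Since $8\rho^2-u_k^2\le\norm{g_k}^2\le32\rho^2+2u_k^2$, it follows that
\[
6\rho^2S_n-C\le B_n\le36\rho^2S_n+C .
\]
As $B_n\to+\infty$, we obtain $S_n\asymp B_n\asymp1/\gamma_n$. Hence $S_n^2-S_{n-1}^2\asymp\gamma_nS_n\asymp1$, so that $S_n\asymp\sqrt n$ and $\gamma_n\asymp n^{-1/2}$.

Now let $g_\star=0$ and set $\Lambda_n:=\log(3+w_n)$. Comparison with an integral gives
\[
\sum_{k\le n}\gamma_k^2\norm{g_k}^2\le\eta^2\sum_{k\le n}\frac{\norm{g_k}^2}{\varepsilon^2+A_k}\le C\Lambda_n .
\]
Summing \eqref{eq:nonexp}, we get $\norm{x_{n+1}-x_\star}^2\le C\Lambda_n$ and $\sum_{k\le n}\norm{g_k}^q\le Cw_n\Lambda_n$. By H\"older's inequality, $A_n^{q/2}\le C(n+1)^{q/2-1}w_n\Lambda_n$, whence $w_n^{q-1}\le C(n+1)^{q/2-1}\Lambda_n$. Consequently $\Lambda_n=\cO(\log n)$ and $w_n\le n^{(1-\nu)/2+o(1)}$. For $k<n$ we have $\norm{g_{k+1}}\le L\norm{x_{k+1}-x_\star}^\nu\le C\Lambda_n$, and so $\gamma_k/\gamma_{k+1}\le1+\norm{g_{k+1}}/w_0\le C\Lambda_n$. The first bound in \eqref{eq:delta} now yields $\sum_{k<n}\delta_k\le C\Lambda_n^3$. Summing \eqref{eq:basic} with $z=x_\star$ gives $n\gamma_n\min_{1\le k\le n}e_k\le C\Lambda_n^3$, which proves the second statement.
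\end{proof}

A sequence $(Y_k)$ is \emph{self-contracted} if $\norm{Y_j-Y_l}\le\norm{Y_i-Y_l}$ whenever $i\le j\le l$. We use the following result of \citet[Theorem~3.3]{ddl}, stated for sequences in \citet[Section~2]{bohm}: every bounded self-contracted sequence in a finite-dimensional Euclidean space satisfies $\sum_k\norm{Y_{k+1}-Y_k}<+\infty$.

\begin{theorem}[Exact lower bounds for AdaGrad]\label{thm:adagrad}
Let $(b_n)_{n\ge1}$ be positive and nonincreasing, and consider the property
\begin{equation}\label{eq:lower}
(\exists\,\kappa>0)(\forall\,n\ge1)\qquad F(x_n)-F_\star\ge\kappa\,b_n .
\end{equation}
\begin{enumerate}[label={\rm(\roman*)}]
\item If \eqref{eq:series} holds, then AdaGrad on problem \eqref{eq:example} satisfies \eqref{eq:lower} for all $\eta\in\left]0,\bar\eta\right]$, $\varepsilon\ge0$ and $x_0\ne0$.
\item If some run of AdaGrad on some problem \eqref{eq:problem} with $f\in C^{1,\nu}(\R^d)$, $\nu\in\left]0,1\right]$, satisfies \eqref{eq:lower}, then \eqref{eq:series} holds.
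\end{enumerate}
\end{theorem}

\begin{proof}
(i) The iteration is $x_{n+1}=x_n-\gamma_n\psi'(x_n)$, and $\gamma_n\le2\bar\eta/\sqrt{n+1}$ because $|f'|\ge1/2$. We use nothing else about the stepsizes, so we may assume $x_0>0$. Since $c\gamma_n\le1/8$, Proposition~\ref{prop:line} gives $0<x_{n+1}<x_n$ and $\psi'(x_{n+1})\ge\psi'(x_n)/2$. Let $4^k\le n<4^{k+1}$, with $k$ so large that $r_k\le x_0$. Then
\[
\int_{x_n}^{x_0}\frac{du}{\psi'(u)}\le2\sum_{j<n}\gamma_j\le8\bar\eta\sqrt n<\frac{2^k}c=\frac{\ell_k}{\psi'(r_k)}\le\int_{r_{k+1}}^{x_0}\frac{du}{\psi'(u)} .
\]
Hence $x_n>r_{k+1}$ and $e_n=\psi(x_n)\ge c\,b_{4^k}/12\ge c\,b_n/12$. The finitely many remaining $e_n$ are positive, so \eqref{eq:lower} holds.

(ii) If $g_\star=0$, Lemma~\ref{lem:regimes} gives $b_n\le n^{-(1+\nu)/2+o(1)}$, which implies \eqref{eq:series}. Assume $g_\star\ne0$. By Lemma~\ref{lem:regimes} and \eqref{eq:delta}, there is $\theta\in\left]0,1\right[$ such that $\sum_{n\ge4^k}\delta_n\le C\theta^{2k}$. Let
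\[
I_k:=\{4^k+1,\dots,4^{k+1}\},\qquad T_k:=\sum_{n\in I_k}\gamma_{n-1}\asymp2^k .
\]
Let $\tau_k$ minimize $e_n$ over $I_k$, and put $y_k:=x_{\tau_k}$ and $\mu_k:=e_{\tau_k}$. Summing \eqref{eq:basic} with $z=x_\star$ shows that $(y_k)$ is bounded and $\mu_k\to0$. Summing it with $z=y_l$ gives, for $N>\tau_i$,
\begin{equation}\label{eq:blocks}
\norm{x_N-y_l}^2+2\sum_{n=\tau_i+1}^N\gamma_{n-1}(e_n-\mu_l)\le\norm{y_i-y_l}^2+C\theta^{2i}.
\end{equation}
We use this inequality three times.

First take $l=i$ and $N=4^{i+2}$. The terms with $n\in I_i$ are nonnegative, so $T_{i+1}(\mu_{i+1}-\mu_i)\le C\theta^{2i}$. Therefore $\mu_l-\mu_k\le C2^{-k}\theta^{2k}$ for all $l\ge k$, and
\begin{equation}\label{eq:part}
(\forall\,l\ge k)(\forall\,I\subset I_k)\qquad\sum_{n\in I}\gamma_{n-1}(e_n-\mu_l)\ge-C\theta^{2k}.
\end{equation}

Next take $N=\tau_j$, where $i<j\le l$. By \eqref{eq:part}, there is a constant $C_1>0$ such that
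\[
\norm{y_j-y_l}^2\le\norm{y_i-y_l}^2+C_1\theta^{2i}.
\]
On the other hand, $(\theta^i-\theta^l)^2-(\theta^j-\theta^l)^2\ge(\theta^i-\theta^j)^2\ge(1-\theta)^2\theta^{2i}$. So the points $Y_k:=\bigl(y_k,\sqrt{C_1}\,\theta^k/(1-\theta)\bigr)$ form a bounded self-contracted sequence in $\R^{d+1}$. It has finite length, and hence $\rho_k:=\norm{y_{k-1}-y_{k+1}}+\theta^k$ is summable.

Finally take $i=k-1$, $l=k+1$ and $N=4^{k+1}$, and apply \eqref{eq:part} to the terms in $I_{k-1}$. This gives $\mu_k-\mu_{k+1}\le C2^{-k}\rho_k^2$. Since $\mu_k\to0$, we obtain $\mu_k\le C\sum_{j\ge k}2^{-j}\rho_j^2$, and thus
\[
\sum_{k\ge1}(2^k\mu_k)^{1/2}\le C\sum_{k\ge1}\sum_{j\ge k}2^{(k-j)/2}\rho_j<+\infty.
\]
As $\kappa b_{4^{k+1}}\le\mu_k$, condition \eqref{eq:condensed} follows.
\end{proof}

\begin{remark}[Averaged iterates]
The choice $b_n=n^{-\alpha}$, $\alpha>1/2$, gives the rates of \citet{bsp}. As in their example, the iterates in (i) move monotonically toward $0$. The bound thus holds for every convex combination of $x_0,\dots,x_n$.
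\end{remark}

\section{Analysis of the lower bound for norm-driven methods}

Fix a norm-driven method with $n\ge1$ gradient evaluations, and set $\bar h_{k,j}:=\lambda h_{k,j}(1,\dots,1)\ge0$. Let $H$ be $\nu$-admissible, and run the method on the problem given by Proposition~\ref{prop:hide}. There $V_\varphi=\{0\}\times\R$, each $z_k$ has the form $(y^k,0)$, and all observed gradient norms equal $1$. Hence
\begin{equation}\label{eq:reduced}
y^k=-\sum_{j<k}\bar h_{k,j}\nabla H(y^j)\quad(0\le k\le n),\qquad E_\nu\ge\lambda H(y^n).
\end{equation}
The numbers $\bar h_{k,j}$ do not depend on $H$ or on $\nu$. We apply \eqref{eq:reduced} to the two functions of Proposition~\ref{prop:admissible}, writing $p^k:=p(y^k)$ and $m=n+1$. On the first one, the method is driven uphill.

\begin{lemma}[Large coefficients]\label{lem:rough}
Let $\nu\in\left]0,1\right[$. There are numbers $\sigma_0,\dots,\sigma_n$, with $\sigma_0=1/(3m\sqrt{2m})$, such that
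\[
(\forall\,k\le n)\quad\sigma_k\ge\sigma_0+\frac1{12m^2}\sum_{j<k}\bar h_{k,j}\,\omega_\nu(\sigma_j),
\qquad\text{and}\qquad
E_\nu\ge\frac{3\lambda}4\,m\,\sigma_n\,\omega_\nu(\sigma_n).
\]
\end{lemma}

\begin{proof}
Take $H=H_\nu$ and define
\[
a_k:=\sum_{i=0}^np_i^k,\qquad s_k:=\frac1{\sqrt{2m}}+\frac1{2m}\sum_{j<k}\bar h_{k,j}a_j,\qquad\sigma_k:=\frac{s_k}{3m}.
\]
Since $U^2p^j=p^j-\frac{a_j}{2m}\one$, we have $\xi(y^k)=s_k\one-\sum_{j<k}\bar h_{k,j}p^j$. Moreover, for $p\in\Delta_n$,
\begin{equation}\label{eq:partial}
\partial_i\Psi(p)=\norm p^{q-2}p_i+(m+i)\ip\zeta p^{q-1}\le3m\Bigl(2\sum_lp_l\Bigr)^{1/\nu}.
\end{equation}

We show by induction that $p^k$ is supported in $\{0,\dots,k\}$. If this holds for all earlier indices, then $\xi_i(y^k)=s_k$ for every $i\ge k$. Suppose that $p^k_i>0$ for some $i>k$. As $\ip\zeta{p^k}\ge\norm{p^k}\ge p^k_k$, we get
\[
\partial_i\Psi(p^k)-\partial_k\Psi(p^k)\ge\norm{p^k}^{q-2}(p^k_i-p^k_k)+\norm{p^k}^{q-1}>0 .
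\]
Moving a little mass from coordinate $i$ to coordinate $k$ would then increase the objective in \eqref{eq:rough}. This contradiction completes the induction.

If $a_k<1$, coordinate $k$ of $p^k$ can be increased within $\Delta_n$, so optimality and \eqref{eq:partial} give $s_k\le3m(2a_k)^{1/\nu}$. Hence $a_k\ge\omega_\nu(\sigma_k)/2$, and this is also true if $a_k=1$. Substituting in the definition of $s_k$ proves the first inequality.

For the second, let $p$ have the single nonzero entry $p_n=a:=\omega_\nu(\sigma_n)/2$. By homogeneity and \eqref{eq:partial}, $\Psi(p)=\frac aq\partial_n\Psi(p)\le as_n/2$. Since $\xi_n(y^n)=s_n$, we conclude that $H_\nu(y^n)\ge as_n/2=\frac34m\sigma_n\omega_\nu(\sigma_n)$.
\end{proof}

The next lemma sorts the points into layers, in any order. If each point gives little weight to gradients from its own layer and higher ones, the method is slow on a smooth problem, however large its other coefficients are.

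\begin{lemma}[Small coefficients]\label{lem:layers}
Let $\pi\colon\{0,\dots,n\}\to\N$, $r:=\pi(n)$, and $W_0,\dots,W_r\ge1$. Suppose that
\[
\sum_{j<k,\ \pi(j)\ge\pi(k)}\bar h_{k,j}\le W_{\pi(k)}\qquad\text{whenever }\pi(k)\le r.
\]
Then $E_1\ge\lambda/(8Q^2)$, where $Q=\sum_{i=0}^r\sqrt{W_i}$. In particular, $E_1\ge\lambda/(8m^2)$ for every norm-driven method.
\end{lemma}

\begin{proof}
Take $H=H_W$. All coordinates of all the points $y^k$ are nonpositive. We show by induction on $k$ that, if $i:=\pi(k)\le r$, then $p^k$ is supported in $\{0,\dots,i\}$. By the induction hypothesis, $p^j_i=0$ whenever $j<k$ and $\pi(j)<i$. Thus
\[
\alpha_iy^k_i=-\alpha_i^2\sum_{j<k}\bar h_{k,j}p^j_i\ge-\alpha_i^2W_i .
\]
Consider the objective in \eqref{eq:smooth} with $y=y^k$. Everywhere on $\Delta_r$, its partial derivative with respect to $p_i$ satisfies
\begin{equation}\label{eq:slope}
\alpha_iy_i^k+\beta_i-\alpha_i^2p_i\ge\beta_i-2\alpha_i^2W_i=\beta_{i+1}.
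\end{equation}
If $p^k_l>0$ for some $l>i$, its partial derivative with respect to $p_l$ at $p^k$ is strictly less than $\beta_l\le\beta_{i+1}$. Moving mass from $l$ to $i$ then contradicts optimality, and the induction is complete.

For $k=n$ we have $i=r$. Integrating \eqref{eq:slope} from $0$ to the last unit vector gives $H_W(y^n)\ge\beta_{r+1}=1/(8Q^2)$. The final statement is the case $\pi(k)=k$, $W_i=1$.
\end{proof}

\begin{theorem}[Lower bound for norm-driven methods]\label{thm:main}
Every norm-driven method with $n\ge1$ gradient evaluations satisfies
\[
(\forall\,\nu\in\left[0,1\right[)\qquad E_\nu^{1-\nu}\,E_1^{1+\nu}\ge\frac{2^{-36}(1-\nu)^4}{(n+1)^{1+3\nu}} .
\]
\end{theorem}

\begin{proof}
Let $\nu\in\left]0,1\right[$, take $(\sigma_k)$ from Lemma~\ref{lem:rough}, and set $\sigma:=\min\{1,\sigma_n\}$. We claim that
\begin{equation}\label{eq:pair}
E_\nu\ge2^{-18}m\,\sigma^{1+\nu}\qquad\text{and}\qquad E_1\ge\frac{2^{-18}(1-\nu)^2}{m^2\sigma^{1-\nu}} .
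\end{equation}
The first bound follows from Lemma~\ref{lem:rough}. If $\sigma_n\ge1$, the second follows from the last statement of Lemma~\ref{lem:layers}.

Suppose that $\sigma_n<1$. We let the rough example choose the layers of the smooth one. Put $t_i:=2^i\sigma_0$, define $\pi(k)$ by $t_{\pi(k)}\le\sigma_k<2t_{\pi(k)}$, and let $r:=\pi(n)$. If $\pi(k)=i\le r$, then $t_i\le\sigma<1$ and Lemma~\ref{lem:rough} gives
\[
2t_i>\sigma_k\ge\frac{t_i^\nu}{12m^2}\sum_{j<k,\ \pi(j)\ge i}\bar h_{k,j}.
\]
Hence Lemma~\ref{lem:layers} applies with $W_i:=24m^2t_i^{1-\nu}\ge24m^2\sigma_0\ge1$. We sum a geometric series and use $1-2^{-s}\ge s/2$ for $s\in[0,1]$ to get
\[
Q\le\frac{\sqrt{24}\,m\,\sigma^{(1-\nu)/2}}{1-2^{-(1-\nu)/2}}\le\frac{4\sqrt{24}}{1-\nu}\,m\,\sigma^{(1-\nu)/2}.
\]
Since $\lambda/(8\cdot384)\ge2^{-18}$, this proves \eqref{eq:pair}.

Raise the two bounds in \eqref{eq:pair} to the powers $1-\nu$ and $1+\nu$, and multiply them. The factor $\sigma$ cancels, and the statement follows for $\nu>0$. For $\nu=0$, use $E_0\ge E_\nu$ and let $\nu\downarrow0$.
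\end{proof}

The bound is attained by a standard accelerated method \citep{tseng}. For $\gamma\in\left]0,1\right]$, let $t_k:=\gamma(k+1)/2$ and $T_k:=\gamma k(k+1)/4$, so that $T_{k+1}=T_k+t_k$. Starting from $u_0=v_0=x_0$, compute, for $0\le k<n$,
\begin{equation}\label{eq:fast}
z_k=\frac{T_ku_k+t_kv_k}{T_{k+1}},\qquad
v_{k+1}=\prox_{t_k\varphi}\bigl(v_k-t_k\nabla f(z_k)\bigr),\qquad
u_{k+1}=\frac{T_ku_k+t_kv_{k+1}}{T_{k+1}},
\end{equation}
and return $z_n:=u_n$. This method is norm-driven, with constant functions $h_{k,j}$. Denote its worst-case errors by $E_\nu(\gamma)$. Estimate \eqref{eq:upper} below is essentially that of \citet{devolder}, and we include its short proof.

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $\gamma\in\left]0,1\right]$ and $\nu\in\left[0,1\right[$,
\begin{equation}\label{eq:upper}
E_1(\gamma)\le\frac2{\gamma n^2},\qquad E_\nu(\gamma)\le\frac2{\gamma n^2}+n\gamma^{\frac{1+\nu}{1-\nu}} .
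\end{equation}
Moreover, for every norm-driven method there is a single $\gamma\in\left]0,1\right]$ such that $E_\nu(\gamma)\le C_\nu E_\nu$ for all $\nu\in[0,1]$, where $C_\nu$ depends only on $\nu$.
\end{theorem}

\begin{proof}
Fix a problem in $\cP_\nu$, $\nu\in[0,1]$. Let $M:=f(z_k)+\ip{\nabla f(z_k)}{\cdot-z_k}+\varphi$ and $\rho:=\norm{u_{k+1}-z_k}$. The function $M$ is convex and $M\le F$. H\"older-smoothness and the proximal inequality give, respectively,
\[
\begin{aligned}
T_{k+1}F(u_{k+1})&\le T_kF(u_k)+t_kM(v_{k+1})+T_{k+1}\frac{\rho^{1+\nu}}{1+\nu},\\
t_kM(v_{k+1})&\le t_kF_\star+\tfrac12\norm{v_k-x_\star}^2-\tfrac12\norm{v_{k+1}-x_\star}^2-\tfrac12\norm{v_{k+1}-v_k}^2 .
\end{aligned}
\]
Also $\norm{v_{k+1}-v_k}^2=T_{k+1}^2\rho^2/t_k^2\ge T_{k+1}\rho^2/\gamma$. Summing over $k<n$, we obtain
\[
F(u_n)-F_\star\le\frac1{2T_n}+n\sup_{\rho\ge0}\Bigl(\frac{\rho^{1+\nu}}{1+\nu}-\frac{\rho^2}{2\gamma}\Bigr).
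\]
The supremum is $0$ if $\nu=1$, and at most $\gamma^{(1+\nu)/(1-\nu)}$ otherwise. This proves \eqref{eq:upper}.

Now consider a norm-driven method. We may assume $E_1<+\infty$, and we choose $\gamma:=\min\{1,1/(n^2E_1)\}$. By the last statement of Lemma~\ref{lem:layers}, $2/(\gamma n^2)=2\max\{n^{-2},E_1\}\le2^{12}E_1\le2^{12}E_\nu$. For $\nu<1$, Theorem~\ref{thm:main} gives
\[
n\gamma^{\frac{1+\nu}{1-\nu}}\le\bigl(n^{1+3\nu}E_1^{1+\nu}\bigr)^{-\frac1{1-\nu}}\le\Bigl(\frac{2^{40}}{(1-\nu)^4}\Bigr)^{\frac1{1-\nu}}E_\nu .\qedhere
\]
\end{proof}

\begin{corollary}[Failure of adaptivity for norm-driven methods]\label{cor:main}
Consider families of norm-driven methods, with one method for each $n\ge1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If a family has the optimal rate $E_\nu=\cO(n^{-(1+3\nu)/2})$ for some $\nu\in\left[0,1\right[$, then $E_\mu\asymp n^{-(1+3\nu)/2}$ for every $\mu\in[\nu,1]$. In particular, $E_0=\cO(n^{-1/2})$ forces $E_\mu\asymp n^{-1/2}$ for every $\mu\in[0,1]$.
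\item Let $\nu_0\in[0,1]$. A family with $E_\nu=\cO(n^{-(1+\nu)/2})$ for all $\nu\in[\nu_0,1]$ exists if and only if $\nu_0\ge\sqrt5-2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Theorem~\ref{thm:main}, $E_1^{1+\nu}$ is at least a positive multiple of $n^{-(1+3\nu)(1+\nu)/2}$. It remains to note that $E_1\le E_\mu\le E_\nu$.

(ii) If such a family exists and $\nu_0<1$, Theorem~\ref{thm:main} requires $\frac12(1-\nu_0^2)+(1+\nu_0)\le1+3\nu_0$. This is the inequality $1-\nu_0^2\le4\nu_0$, that is, $\nu_0\ge\sqrt5-2$. Conversely, take \eqref{eq:fast} with $\gamma=1/n$. Then $E_1\le2/n$ and $E_\nu\le2/n+n^{-2\nu/(1-\nu)}$ for $\nu<1$. Moreover, $2\nu/(1-\nu)\ge(1+\nu)/2$ whenever $1-\nu^2\le4\nu$.
\end{proof}

\begin{remark}[Predetermined coefficients]
If the $h_{k,j}$ are nonnegative constants, then \eqref{eq:reduced} already holds for $f=\lambda H$ and $\varphi=0$. For these methods Theorem~\ref{thm:main} is valid on unconstrained problems, so none of them is optimal for two different H\"older exponents.
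\end{remark}

\section{Discussion: what can gradient norms detect?}

When $\varphi=0$, the norm-based methods analyzed by \citet{orabona} have errors $\cO(n^{-1/2})$ for $\nu=0$ and $\cO(1/n)$ for $\nu=1$. The product of these errors is $\cO(n^{-3/2})$, whereas Theorem~\ref{thm:main} bounds $E_0E_1$ below by a multiple of $1/n$. One linear equality constraint is thus enough to remove the benefit of observing gradient norms. By Theorem~\ref{thm:sharp} the loss is complete in the worst case, since a method that ignores the norms does as well, up to constants, on all the classes $\cP_\nu$ together.

The known remedies are consistent with this. On the problems of Proposition~\ref{prop:hide}, the gradient mapping at $(y,0)$ is $(\lambda\nabla H(y),0)$, and differences of gradients of $f$ are comparable in norm to those of $\lambda H$. Either quantity reveals the function that the gradient norms conceal.

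Some cases remain outside our results. Theorem~\ref{thm:main} uses unbounded domains and dimensions that grow with $n$. It does not cover negative cumulative coefficients, coordinatewise scalings, or auxiliary projections onto a ball known to contain a minimizer. Theorem~\ref{thm:adagrad}(i) is one-dimensional and so applies to diagonal and full-matrix AdaGrad as well, but we have proved the converse only for the scalar scheme \eqref{eq:adagrad}.

\section{Conclusion}

Condition \eqref{eq:series} describes all monotone lower bounds for AdaGrad on a fixed finite-dimensional composite problem with H\"older-smooth $f$. The lack of adaptivity behind these bounds is shared by every norm-driven method. Such a method must pay for speed on smooth problems with accuracy on less smooth ones, and Theorems~\ref{thm:main} and~\ref{thm:sharp} determine the price up to constants.

\end{document}
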